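# Oracle Algorithms for Parimutuel Call Auctions with Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an organizer who has collected $n$ limit orders for claims on $S$ future states and must fill them at consistent prices. The model of Lange and Economides makes these prices unique by placing a starting order on every state. Peters, So and Ye gave a convex formulation of the model and an approximation scheme whose running time is polynomial in $n$ and $S$. When the states are rankings or tournament outcomes, $S$ is exponential.

We remove the polynomial dependence on $S$, given oracle access to the states. Our algorithms return rational fills and order prices that solve the model exactly and optimally once the starting orders are changed by a fraction $\epsilon$. No bid is changed. The first algorithm is randomized. It needs samples from the starting orders and an oracle that finds the state in which a signed portfolio pays most. Its running time is polynomial in $n$, the bit length and $1/\epsilon$, and it need only raise at most $2n+2$ starting orders. The second is deterministic and needs the cost function of the logarithmic market scoring rule. Its running time is polynomial in $n$, the bit length (including that of the smallest starting order) and $\log(1/\epsilon)$, and it approximates every original state price within a factor $1\pm\epsilon$. For betting languages closed under complements, we show that the payout oracle and the cost function are necessary for the respective guarantees.

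**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Parimutuel Call Auctions, Combinatorial Markets, State Prices, Sampling, Ellipsoid Method

## 1. INTRODUCTION

### 1.1 Background

In a parimutuel call auction, each trader names a contingent claim, a limit price and a limit quantity. After the market closes, the organizer assigns a price to each state and charges for a claim according to the states in which it pays. An order priced below its limit must be filled completely, and an order priced above its limit must be rejected. The money collected, including a small seed supplied by the organizer, must cover the payouts in every state.

This design suits thin markets, since orders for different claims can fund one another. Markets are especially thin when the outcome is combinatorial. A race among 20 horses has more than $10^{18}$ finishing orders, although a bet on it takes only a few words to state. The organizer of such a market needs a clearing algorithm that never lists the states.

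### 1.2 Previous Work

Lange and Economides [12] introduced the Parimutuel Market Microstructure (PMM) model, in which positive starting orders on all states make the prices unique. Peters, So and Ye [16] proved that its feasible solutions are the optimal solutions of a convex program, the CPCAM. They deduced an approximation scheme that is polynomial in $n$, $S$ and $\log(1/\epsilon)$. They also showed that the prices converge as the starting orders vanish, and that the PMM model becomes a linear program once the prices are known. Their scheme has a variable for every state and satisfies the complementarity conditions only approximately. The final linear program requires the exact prices, which can be irrational.

Matching orders in combinatorial markets without starting orders was studied by Fortnow et al. [9] and Chen et al. [6]. The latter solve the matching problem for subset bets on rankings with a separation oracle. Agrawal, Wang and Ye [1] adapted the CPCAM to rankings by moving the starting orders from states to candidate–position pairs. This is a different model. It determines marginal prices, and a joint distribution is then fitted by maximum entropy.

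Related questions arise for market makers. Hanson's logarithmic market scoring rule (LMSR) [11] is #P-hard to price for rankings [5] and tractable for certain tournament bets [7]. Singh and Vishnoi [19] showed that computing maximum entropy distributions is essentially equivalent to counting.

Closest to our first algorithm is the work of Papireddygari et al. [15] on the constant log utility market maker, which involves the same sum of logarithms as the CPCAM. They prove that pricing is #P-hard and give a randomized approximation of the cost of a given position. Their oracle reports both the largest payout and the *number* of states attaining it. For rankings, that number is a permanent. Our first algorithm uses no counting, and it clears an entire book of limit orders.

### 1.3 Our Contribution

We strengthen the approximation scheme of [16] in its dependence on $S$ and in the quality of its output. The bids, price consistency, self-funding and optimality are all respected exactly. The only error lies in the starting orders, which belong to the organizer. Our results are as follows:

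- Given a payout oracle and a sampler for the starting orders, we clear the market with high probability in time polynomial in $n$, the bit length and $1/\epsilon$, independently of $S$. It suffices to add a fraction $\epsilon$ to the seed money, on at most $2n+2$ states. If any change of that total size is allowed, then $O(n/\epsilon^2)$ samples suffice, which is optimal (Theorem 1, Proposition 2).
- Given the LMSR cost function, and starting orders that are at worst exponentially small, we clear the market deterministically with polynomial dependence on $\log(1/\epsilon)$. Each starting order and each state price has relative error at most $\epsilon$, and the money raised is at least the optimum of the unperturbed model (Theorem 2). This covers every market whose states are listed, as in [16].
- Under the same assumptions, we approximate the limiting prices as the starting orders vanish (Theorem 3).
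- If complements of claims may be traded, then the payout oracle and the LMSR cost function are necessary for the respective guarantees (Theorem 4).

Section 2 describes the model and the oracles, and Section 3 contains the algorithms and proofs. Section 4 applies them to rankings and tournaments. Section 5 discusses limitations.

## 2. MODELS

There are $n$ orders and $S$ states. One unit of order $j$ pays a nonnegative integer $a^i_j$ in state $i$; the claims of [16] have $a^i_j\in\{0,1\}$. Table 1 collects our notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $a^i\in\mathbb Z^n$ | payoff vector of state $i$ |
| $\pi_j$ and $q_j>0$ | limit price and limit quantity of order $j$ |
| $\theta_i>0$ and $\Theta=\sum_i\theta_i$ | starting orders and total seed money |
| $x$ and $M$ | order fills and total money raised |
| $p$ and $c(p)=\sum_i p_ia^i$ | state prices and order prices |

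We write $m=n+1$, $z=(x,M)$, $Z=\{z:0\le x\le q\}$ and $b^i=(-a^i,1)$. We also set
$$s_i(z)=b^i\cdot z=M-a^i\cdot x,\qquad f(z)=\pi\cdot x-M .$$
A set $D$ of states is a *basis* if $\{b^d:d\in D\}$ is a basis of the span of all the $b^i$. Thus $|D|\le m$.

### The PMM Model

The fills $x$ are *consistent* with order prices $c$ if $x_j>0$ implies $c_j\le\pi_j$, and $x_j<q_j$ implies $c_j\ge\pi_j$. The model PMM($\theta$) is:
$$\begin{array}{ll}\text{maximize}&M\\ \text{subject to}&z\in Z,\quad p>0,\quad \sum_ip_i=1\\ &p_i\,s_i(z)=\theta_i\quad\text{for all }i\\ &x\text{ is consistent with }c(p).\end{array}\tag{1}$$
Summing the equations gives the self-funding identity $M=c(p)\cdot x+\Theta$. By [16, Theorem 3], the feasible $z$ are exactly the maximizers over $Z$ of
$$F(z)=f(z)+B(z),\qquad B(z)=\sum_i\theta_i\log s_i(z).$$
In particular, (1) is feasible.

For a probability vector $p$ we have $f(z)+p\cdot s(z)=(\pi-c(p))\cdot x$. Consistency says that $x$ maximizes this expression over $0\le x\le q$. Hence, whenever $z\in Z$ and $x$ is consistent with $c(p)$,
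$$f(z')+p\cdot s(z')\le f(z)+p\cdot s(z)\qquad\text{for all }z'\in Z.\tag{2}$$
Suppose that $(z,p)$ and $(z',p')$ are feasible for starting orders $\theta\le\theta'$, with totals $\Theta$ and $\Theta'$. Adding the two instances of (2) gives $p\cdot s(z')+p'\cdot s(z)\le\Theta+\Theta'$, and so
$$\sum_i\theta_i\frac{(p_i-p'_i)^2}{p_ip'_i}\le\Theta'-\Theta.\tag{3}$$
Taking $\theta'=\theta$ recovers the uniqueness of the prices [12, 16]. We write $p^*,s^*,c^*$ for the unique values of $p,s(z),c(p)$ in (1). We will use the linear programming step of [16] in the following form.

PROPOSITION 1. *Let $(z,p)$ be feasible for PMM($\theta'$). Given rational $z$ and $c=c(p)$ and a basis $D$, one can find in polynomial time a rational $z'$ with $s(z')=s(z)$ such that $(z',p)$ is optimal for PMM($\theta'$).*

PROOF. By uniqueness, the feasible points are the $z'\in Z$ for which $s(z')=s(z)$ and $x'$ is consistent with $c$. It suffices to impose the first condition on $D$. The second fixes $x'_j$ whenever $c_j\neq\pi_j$. Maximizing $M'$ is therefore a linear program of polynomial size, which does not involve $\theta'$. $\square$

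### Access to the States

Let $L$ bound the encoding length of each of the rational numbers $a^i_j$, $\pi_j$, $q_j$ and $\Theta$. We consider three oracles.

- The *payout oracle* takes $y\in\mathbb Q^n$ and returns a state maximizing $a^i\cdot y$.
- The *sampler* returns state $i$ with probability $\theta_i/\Theta$.
- The *LMSR oracle* takes $y\in\mathbb Q^n$ in binary and $k$ in unary. It returns $\Phi(y)=\log\sum_i\theta_i\exp(a^i\cdot y)$ to within $2^{-k}$.

States are reported by their payoff vectors. If several states share a vector returned by the payout oracle, any one of them may be taken.

The maximum *value* of $a^i\cdot y$ is enough to implement the payout oracle. Indeed, scale $y$ to be integral and add $2^{-Lj}$ to $y_j$. The fractional part of the new maximum, written in base $2^L$, is then a maximizing payoff vector.

We use the ellipsoid method in the following form [10, Sections 6.4 and 6.5]. Suppose that a linear program has polynomially many variables, and that its inequalities have polynomial encoding length and can be separated in polynomial time. Then an exact optimal solution (a vertex, over a polytope) and an optimal dual solution of polynomial support can be found in polynomial time. The payout oracle separates all the constraints on $s(z)$ that appear below.

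## 3. CLEARING THE MARKET WITHOUT LISTING THE STATES

A natural plan is to replace $B(z)$ by a sample average. However, states that the sample misses can carry almost all of the price mass, and the terms $b^i/s_i(z)$ of the gradient can be exponentially large. We will rescale the states so that these terms become polynomially bounded. We then seed a few extra states, chosen so that they can absorb the sampling error exactly. Throughout, $1/\epsilon\ge2$ is an integer.

THEOREM 1. *Given the payout oracle and the sampler, there is an algorithm that runs in time polynomial in $n$, $L$, $1/\epsilon$ and $\log(1/\delta)$ and returns rational $z$ and $c$ with the following property. With probability at least $1-\delta$, there exist $\theta'>0$ and $p$ such that $(z,p)$ is optimal for PMM($\theta'$), $c=c(p)$, and*
$$\|\theta'-\theta\|_1\le\epsilon\Theta .$$

*(a) For this, $N=O((n+\log(1/\delta))/\epsilon^2)$ samples suffice.*

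*(b) With $N=O(n^4(n+\log(1/\delta))/\epsilon^4)$ samples, we may also require that $\theta'\ge\theta$, with equality outside a set $T$ of at most $2n+2$ states listed by the algorithm. In particular, $p_i=\theta_i/s_i(z)$ for every $i\notin T$.*

PROOF. We first recall the barycentric spanners of Awerbuch and Kleinberg [3].

LEMMA 1. *Let $X\subset\mathbb Q^m$ be a finite set of vectors of encoding length at most $\ell$, not all zero, over which linear functions can be maximized by an oracle. In time polynomial in $m$ and $\ell$, one can find linearly independent members of $X$ of which every member of $X$ is a combination with coefficients in $[-2,2]$.*

PROOF. To extend an independent subset, maximize and minimize each vector in a basis of its orthogonal complement. This either finds a new independent member or shows that the subset spans $X$. Once it spans $X$, the coefficients are linear functions. We can therefore search for a member with a coefficient outside $[-2,2]$ and exchange it for the corresponding vector. Each exchange multiplies the Gram determinant by more than 4, and that determinant stays between $2^{-\mathrm{poly}(m,\ell)}$ and $2^{\mathrm{poly}(m,\ell)}$. $\square$

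*Step 1: a scale for each state.* Compute
$$f_0=\max\{f(z):z\in Z,\ s(z)\ge0\}$$
and a maximizer $z^0$. Consider the polytope
$$R=\{z\in Z: s(z)\ge0,\ f(z)\ge f_0-2\Theta\}.$$
Apply Lemma 1 to its vertices. Let $\bar z\in R$ be the average of the vertices found, and put $\sigma=s(\bar z)$. Since $s$ is linear and is nonnegative on $R$, we have
$$s(z)\le2m\sigma\qquad\text{for all }z\in R.\tag{4}$$
Applying this to $z^0+(0,2\Theta)$ gives $\sigma_i\ge\Theta/m>0$. Thus $\sigma_i$ approximates the largest slack of state $i$ over the near-optimal points, as in the max central path of [2].

*Step 2: the extra states.* Put $u^i=b^i/\sigma_i$. For any $h$ and $t$, we have $\max_ih\cdot u^i\ge t$ if and only if $\max_i(h-t\bar z)\cdot b^i\ge0$. The values $h\cdot u^i$ are rationals of polynomial length, so bisection with the payout oracle finds an exact maximizer. Lemma 1 now gives a basis $D$ and vectors $h_d$ such that
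$$u^i=\sum_{d\in D}(h_d\cdot u^i)\,u^d,\qquad |h_d\cdot u^i|\le2\quad\text{for all }i,d.\tag{5}$$

*Step 3: the sample.* Set $\tau=\epsilon/8$ and $\eta=\epsilon/(4m)$. Set $\gamma=\epsilon/24$ for (a), and $\gamma=\eta\tau/(24m)$ for (b). Draw $N$ samples, and let $\hat\theta$ be $\Theta$ times their empirical distribution.

The *halfspaces* $H=\{i:h\cdot b^i>0\}$, for $h\in\mathbb R^m$, have VC dimension at most $m$. By the uniform convergence theorem [13], some $N=O((m+\log(1/\delta))/\gamma^2)$ ensures that, with probability at least $1-\delta$,
$$|\hat\theta(H)-\theta(H)|\le\gamma\Theta\qquad\text{for every halfspace }H.\tag{6}$$
Here $\theta(H)=\sum_{i\in H}\theta_i$. We assume (6) from now on.

*Step 4: a linear program.* We replace the logarithm by a concave piecewise linear function $\psi$ with $\psi(0)=0$. Its slope is $1/(k\gamma\tau)$ on $[(k-1)\gamma\tau,k\gamma\tau]$ for $1\le k\le\lfloor2m/(\gamma\tau)\rfloor+1$, and is zero afterwards. Every supergradient $g$ of $\psi$ at $t>0$ satisfies
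$$0\le tg\le1,\qquad\text{and}\qquad tg\ge1-\gamma\ \text{ if }\ \tau\le t\le2m.\tag{7}$$
Let $w=\hat\theta+\eta\Theta\mathbf 1_D$, and solve
$$\begin{array}{ll}\text{maximize}&f(z)+\sum_iw_i\,\psi(s_i(z)/\sigma_i)\\ \text{subject to}&z\in Z,\quad s(z)\ge\tau\sigma.\end{array}\tag{8}$$
This problem is feasible (take $\bar z$) and bounded. With one auxiliary variable for each nonzero $w_i$, it is a linear program of the kind described in Section 2.

Let $z$ be an optimal solution, and write $s=s(z)$ and $t_i=s_i/\sigma_i$. The dual solution provides supergradients $g_i$ of $\psi$ at $t_i$ for the states with $w_i>0$. It also provides multipliers $\lambda\ge0$, supported on states with $t_i=\tau$. Define
$$\hat p_i=w_ig_i/\sigma_i+\lambda_i,\qquad c=c(\hat p).$$
The optimality condition for $M$ says that $\sum_i\hat p_i=1$, and those for $x$ say that $x$ is consistent with $c$. By Carathéodory's reduction, we may assume that $\lambda$ has at most $m$ nonzero entries. Let $T=D\cup\operatorname{supp}\lambda$, so that $|T|\le 2m$.

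LEMMA 2. *We have $\lambda\cdot s\le\epsilon\Theta/2$, and $\tau\le t_i\le2m$ for every state $i$.*

PROOF. Put $\Lambda=\lambda\cdot\sigma$, so that $\lambda\cdot s=\tau\Lambda$. By (7), $\hat p\cdot s\le(1+\epsilon/4)\Theta+\tau\Lambda$. Inequality (2) with $z'=\bar z$ gives
$$\Lambda\le\hat p\cdot\sigma\le f(z)-f(\bar z)+\hat p\cdot s\le2\Theta+\tfrac54\Theta+\tfrac18\Lambda .$$
Hence $\Lambda\le4\Theta$, which proves the first claim and shows that $\hat p\cdot s\le2\Theta$. Now (2) with $z'=z^0$ gives $f(z)\ge f_0-2\Theta$. Thus $z\in R$, and (4) applies. $\square$

*Step 5: restoring the unsampled states.* Let $r_i=\lambda_i+\eta\Theta g_i/\sigma_i$ for $i\in D$, and $r_i=\lambda_i$ otherwise. Then
$$(-c,1)=v+\sum_ir_ib^i,\qquad\text{where }v=\sum_i\hat\theta_ig_iu^i.$$
By (7) and Lemma 2,
$$r\cdot s\le\tfrac34\epsilon\Theta,\qquad r_d\sigma_d\ge\frac{\eta\Theta}{4m}\quad\text{for }d\in D.\tag{9}$$
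Any $p>0$ that satisfies
$$\sum_ip_ib^i=(-c,1)\tag{10}$$
makes $(z,p)$ feasible for the starting orders $\theta'_i=p_is_i$, with $c(p)=c$. It remains to find such a $p$ with $\theta'$ close to $\theta$.

Both cases use one observation. If $\varphi(i)=h\cdot b^i/s_i$, then the set $\{\varphi>t\}$ equals $\{i:(h-tz)\cdot b^i>0\}$ and is a halfspace. So (6) applies to it, even though $z$ depends on the sample.

*Case (b).* By (5), we have $v=\sum_i\theta_ib^i/s_i+\sum_{d\in D}\beta_du^d$, where
$$\beta_d=\sum_i\hat\theta_i\Big(g_i-\frac1{t_i}\Big)h_d\cdot u^i+\sum_i(\hat\theta_i-\theta_i)\frac{h_d\cdot b^i}{s_i}.$$
Since $|g_i-1/t_i|\le\gamma/\tau$, the first sum is at most $2\gamma\Theta/\tau$ in absolute value. In the second sum, $\varphi(i)=h_d\cdot b^i/s_i=(h_d\cdot u^i)/t_i$ lies in $[-2/\tau,2/\tau]$. Integrating (6) over its level sets bounds that sum by $4\gamma\Theta/\tau$. Therefore
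$$|\beta_d|\le\frac{6\gamma\Theta}\tau=\frac{\eta\Theta}{4m}.$$
Put $\beta_i=0$ outside $D$, and define
$$p_i=\theta_i/s_i+r_i+\beta_i/\sigma_i .$$
Then (10) holds. By (9) we have $\theta'\ge\theta$, with equality outside $T$. Moreover,
$$\|\theta'-\theta\|_1=r\cdot s+\sum_{d\in D}\beta_dt_d\le\tfrac34\epsilon\Theta+\tfrac18\epsilon\Theta<\epsilon\Theta.$$

*Case (a).* We use a mean-crossing argument from robust statistics [21]. Put
$$\nu=\theta/\Theta,\qquad W=\sum_i\hat\theta_ig_it_i,\qquad\hat\nu_i=\hat\theta_ig_it_i/W.$$
Then $v=W\sum_i\hat\nu_ib^i/s_i$. By (7), we have $(1-\gamma)\Theta\le W\le\Theta$ and $\hat\nu\ge(1-\gamma)\hat\theta/\Theta$. Together with (6), this gives $\hat\nu(H)\le\nu(H)+2\gamma$ for every halfspace $H$.

We claim that some probability vector $\nu'$ with $\|\nu'-\nu\|_1\le4\gamma$ gives $b^i/s_i$ the same mean as $\hat\nu$ does. The means under all such $\nu'$ form a compact convex set. If the claim failed, some $\varphi(i)=h\cdot b^i/s_i$ would therefore have a larger mean under $\hat\nu$ than under every such $\nu'$.

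Now obtain $\nu'$ from $\nu$ by moving mass $2\gamma$ from the states with the smallest values of $\varphi$ to a maximizer of $\varphi$. For every $t<\max\varphi$,
$$\nu'(\varphi>t)=\min\{1,\ \nu(\varphi>t)+2\gamma\}\ge\hat\nu(\varphi>t).$$
Thus the mean of $\varphi$ under $\nu'$ is at least its mean under $\hat\nu$. This contradiction proves the claim.

With $\nu'$ as in the claim, the vector $p_i=W\nu'_i/s_i+r_i$ is nonnegative and satisfies (10). Also,
$$\sum_i|p_is_i-\theta_i|\le5\gamma\Theta+\tfrac34\epsilon\Theta<\epsilon\Theta .$$
By (9), $p$ is positive on the basis $D$. We can therefore add a small positive number to every coordinate and compensate on $D$ so that (10) still holds. If the number is small enough, the result is positive and still satisfies the strict inequality above.

In both cases, Proposition 1 turns $z$ into an optimal solution without changing $s$, $p$ or $c$. This proves Theorem 1. $\square$

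The organizer is protected even when the sample is bad. The order prices always come from the probability vector $\hat p$, and the fills are always consistent with them. Her loss is always at most $M-c\cdot x=\hat p\cdot s\le(1+\epsilon)\Theta$.

PROPOSITION 2. *Let $n\ge2$, let $\epsilon$ be below an absolute constant, and let $\delta=1/3$. Any algorithm with the guarantee of Theorem 1(a) that uses only the payout oracle and the sampler needs $\Omega(n/\epsilon^2)$ samples in the worst case.*

PROOF. Take $n$ states and $\Theta=1$. Let order $j$ pay 1 in state $j$ only, with $\pi_j=0$. Every feasible solution has $x=0$ and $c=\theta'/\Theta'$, so $\|c-\theta\|_1\le2\epsilon$. The payout oracle reveals nothing about $\theta$. Learning a distribution on $n$ points to this accuracy takes $\Omega(n/\epsilon^2)$ samples (see [4]). $\square$

### 3.1 Logarithmic Dependence on the Accuracy

Next, we ask when every state price can be found to many digits. In this subsection and the next, we assume that $\theta_i\ge2^{-L}$ for all $i$. For uniform starting orders, this adds only $O(\log S)$ to $L$.

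The letter $K$ will denote a bound of the form $2^{\mathrm{poly}(n,L)}$. The polynomial may change from one occurrence to the next, but it never depends on an accuracy parameter. For example, $S\le4^L\le K$.

THEOREM 2. *Suppose that $\theta_i\ge2^{-L}$ for all $i$. Given the LMSR oracle, a deterministic algorithm returns, in time polynomial in $n$, $L$ and $\log(1/\epsilon)$, rational $z=(x,M)$ and $c$ for which there exist $\theta'$ and $p$ such that:*

*(i) $(z,p)$ is optimal for PMM($\theta'$), $c=c(p)$, and $|\theta'_i/\theta_i-1|\le\epsilon$ for all $i$;*

*(ii) $M$ is at least the optimal value of PMM($\theta$);*

*(iii) for every $i$, both $p_i$ and $\theta_i/s_i(z)$ lie between $(1-\epsilon)p^*_i$ and $(1+\epsilon)p_i^*$.*

PROOF. For $t>0$ we have $|\Phi(ty)/t-\max_ia^i\cdot y|\le L/t$. For integral $y$, rounding therefore recovers the maximum. So the payout oracle is available, and Lemma 1 provides a basis $D$.

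We need two lemmas. The first uses the idea of approximation by sums of exponentials (cf. [17]).

LEMMA 3. *If $z$ is rational and $1/K\le s_i(z)\le K$ for all $i$, then $B(z)$ can be computed to within $2^{-k}$ in time polynomial in $n$, $L$, $k$ and the length of $z$.*

PROOF. The identity $\log s=\int_0^\infty(e^{-t}-e^{-ts})\,dt/t$ gives
$$B(z)=\int_0^\infty E(t)\,dt,\qquad E(t)=\frac{\Theta e^{-t}-\sum_i\theta_ie^{-ts_i(z)}}t .$$
The sum equals $\exp(\Phi(tx)-tM)$ and is at most $\Theta$, so the oracle evaluates $E$ to any absolute accuracy. We have $|E(t)|\le K$ for all $t>0$, and $|E(t)|\le Ke^{-t/K}$ for $t\ge1$. It thus suffices to integrate over $[2^{-k'},2^{k'}]$, where $k'=k+\mathrm{poly}(n,L)$. Cover this range by $O(k')$ consecutive intervals of the form $[t,5t/4]$.

The function $E$ is holomorphic in the right half-plane, where $|E(\zeta)|\le2\Theta/|\zeta|$. On $[t,5t/4]$, Cauchy's estimate with radius $t/2$ gives $|E^{(r)}|/r!\le(4\Theta/t)(2/t)^r$. Replacing $E$ by its interpolant at $r$ equally spaced nodes therefore changes the integral over this interval by at most $\Theta2^{-r}$. The Lagrange basis polynomials are bounded by $r^r$ on the interval. Hence polynomially many nodes, each evaluated to polynomially many bits, suffice. $\square$

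LEMMA 4. *Let $Gu\le h$ be an integral system in $\ell$ variables, and let $\Delta\ge1$ bound the absolute values of the subdeterminants of $G$. Suppose that $u$ violates each inequality by at most $\xi<1/((\ell+1)\Delta)$. Then the system has a solution $u'$ with $\|u'-u\|_\infty\le\ell\Delta\xi$.*

PROOF. Suppose that the system is infeasible. Farkas' lemma and Cramer's rule give an integral $y\ge0$ with $y^TG=0$ and $y\cdot h\le-1$, having at most $\ell+1$ nonzero entries, each at most $\Delta$. Then $0=y^TGu\le-1+(\ell+1)\Delta\xi<0$, a contradiction. The distance bound is the sensitivity theorem [18, Theorem 10.5] with zero objective. $\square$

*Approximating the solution.* Put $\bar M=n4^L+2^L$. Every feasible solution of (1) satisfies $2^{-L}\le s^*_i\le M\le\bar M$, and hence $p_i^*\ge1/K$. Consider the polytope
$$C=\{z\in Z:\ s_i(z)\ge2^{-L}\text{ for all }i,\ M\le\bar M+2\}.$$
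It has a separation oracle and contains a ball of radius $1/K$ about $(q/2,\bar M+1)$. On $C$, the function $F$ is concave and $K$-Lipschitz, and Lemma 3 evaluates it. The ellipsoid method [10, Section 4.3] therefore finds a rational $\tilde z\in C$ with $F(\tilde z)\ge\max F-2^{-k}$, in time polynomial in $n$, $L$ and $k$.

Put $\rho_i=s_i(\tilde z)/s_i^*$. By (2),
$$\max F-F(\tilde z)\ge\sum_i\theta_i(\rho_i-1-\log\rho_i).$$
Every term is nonnegative. Moreover, $\rho-1-\log\rho\ge\beta^2/3$ whenever $|\rho-1|\ge\beta$ and $0\le\beta\le1/2$. For any $\xi>0$, we can thus make all $|s_i(\tilde z)-s_i^*|$ at most $\xi$, in time polynomial in $n$, $L$ and $\log(1/\xi)$.

The vector $-\nabla_xB=\sum_i\theta_ia^i/s_i$ equals $c^*$ at $s^*$, and it is $K$-Lipschitz in $s$ as long as all $s_i\ge2^{-L-1}$. Working to accuracy $\xi/K$ and taking difference quotients of $B$ at $\tilde z$, we also obtain a rational $\tilde c$ with $\|\tilde c-c^*\|_\infty\le\xi$. We take $\xi=\epsilon/K$ for a sufficiently large $K$.

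*Rounding the prices.* We turn every near-tie into an exact tie. Define
$$J^{\le}=\{j:\tilde c_j\le\pi_j+\xi\},\qquad J^{\ge}=\{j:\tilde c_j\ge\pi_j-\xi\}.$$
For $\alpha\in\mathbb R^D$, extended by zeros to all states, consider the system
$$\sum_d\alpha_d=1,\qquad c_j(\alpha)\le\pi_j\ \ (j\in J^\le),\qquad c_j(\alpha)\ge\pi_j\ \ (j\in J^\ge).\tag{11}$$
Write $(-c^*,1)=\sum_d\alpha^*_db^d$. Then $\alpha^*$ violates (11) by at most $2\xi$. After clearing denominators, Lemma 4 shows that (11) has a solution within $K\xi$ of $\alpha^*$.

By linear programming, find a solution $\alpha$ of (11) minimizing $\|c(\alpha)-\tilde c\|_\infty$, and put $c=c(\alpha)$. Then $\|c-c^*\|_\infty\le K\xi$, so Cramer's rule gives $\|\alpha-\alpha^*\|_\infty\le K\xi$. The vector $p=p^*+\alpha-\alpha^*$ sums to one and has $c(p)=c$.

*Rounding the fills.* Let $z$ maximize $M$ over $Z$ subject to
$$x_j=0\ \ (j\notin J^\le),\qquad x_j=q_j\ \ (j\notin J^\ge),\qquad|s_d(z)-s_d(\tilde z)|\le\xi\ \ (d\in D).\tag{12}$$
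If $j\notin J^\le$ then $c_j^*>\pi_j$, and if $j\notin J^\ge$ then $c^*_j<\pi_j$. So every feasible solution of PMM($\theta$) satisfies (12), which gives (ii). By (11) and (12), $x$ is consistent with $c$.

Each $b^i$ has coefficients of size at most $K$ in the basis $D$, so $|s_i(z)-s_i^*|\le K\xi$ for all $i$. By our choice of $\xi$, both $p_i/p_i^*$ and $s_i(z)/s_i^*$ lie within $\epsilon/3$ of 1. This gives (iii). It also shows that $(z,p)$ is feasible for $\theta'_i=p_is_i(z)$, with $|\theta'_i/\theta_i-1|\le\epsilon$. Proposition 1 now gives (i), without changing $s$ or decreasing $M$. This proves Theorem 2. $\square$

### 3.2 Vanishing Starting Orders

Let $p(\mu)$ be the price vector for the starting orders $\mu\theta$. It is shown in [16] that $p(\mu)$ has a limit as $\mu\searrow0$. To approximate this limit we need a rate of convergence.

THEOREM 3. *Suppose that $\theta_i\ge2^{-L}$ for all $i$, and let $p^0$ be the limit. Then $\|p(\mu)-p^0\|_1\le K\mu$ for $0<\mu\le1/K$. Consequently, given the LMSR oracle, one can find rational $\mu$ and $z$ with $\sum_i|\mu\theta_i/s_i(z)-p^0_i|\le\epsilon$ in time polynomial in $n$, $L$ and $\log(1/\epsilon)$.*

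PROOF. For a probability vector $p$, let
$$U(p)=\max_{0\le x\le q}(\pi-c(p))\cdot x=\sum_jq_j\max\{0,\pi_j-c_j(p)\}.$$
By the minimax theorem, $\min U=f_0$. Let $P$ be the set of minimizers, and let $I$ be the union of their supports. We define $p^0$ as the maximizer of $\sum_{i\in I}\theta_i\log p_i$ over $P$; the estimate below will show that it is the limit. It satisfies
$$\sum_{i\in I}\theta_i(p'_i-p^0_i)/p^0_i\le0\qquad\text{for all }p'\in P.\tag{13}$$

The set $P$ is the projection of the polytope of pairs $(p',v)\ge0$ with $\sum_ip'_i=1$, $v\ge\pi-c(p')$ and $q\cdot v\le f_0$. Apart from nonnegativity, this system has $O(n)$ constraints. Its subdeterminants are therefore at most $K$ after denominators are cleared. So for each $i\in I$ there is a $p'\in P$ with $p'_i\ge1/K$, and (13) yields $p_i^0\ge\theta_ip'_i/\Theta\ge1/K$.

Now let $(z,p)$ be feasible for $\mu\theta$, and put $s=s(z)$. Then
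$$f_0\le U(p)=f(z)+\mu\Theta\le f_0+\mu\Theta.$$
Consider the following conditions on a probability vector $\bar p$:
$$c_j(\bar p)\le\pi_j\ \text{ if }c_j(p)\le\pi_j,\qquad c_j(\bar p)\ge\pi_j\ \text{ if }c_j(p)\ge\pi_j,\qquad\sum_{j:\,c_j(p)<\pi_j}q_j(\pi_j-c_j(\bar p))\le f_0 .$$
The vector $p$ violates only the last condition, and by at most $\mu\Theta$. The subdeterminants are again at most $K$. For $\mu\le1/K$, Lemma 4 gives a solution with $\|\bar p-p\|_1\le K\mu$.

By construction, $\bar p\in P$ and $x$ is consistent with $c(\bar p)$. Hence
$$p^0\cdot s\le U(p^0)-f(z)=U(\bar p)-f(z)=\bar p\cdot s\le\mu\Theta .$$
Since $s_i=\mu\theta_i/p_i$, we obtain $p_i\ge\theta_ip_i^0/\Theta\ge1/K$ on $I$, and also $\sum_{i\in I}\theta_i(p_i^0-\bar p_i)/p_i\le0$. Adding (13) for $p'=\bar p$ gives
$$\sum_{i\in I}\frac{\theta_i}{p_ip_i^0}(p^0_i-\bar p_i)(p^0_i-p_i)\le0 .$$
By the Cauchy–Schwarz inequality, it follows that $\|p^0-p\|\le\|\bar p-p\|$ in the Euclidean norm on $\mathbb R^I$ with weights $\theta_i/(p_ip^0_i)$. These weights lie in $[1/K,K]$. Outside $I$, both $p^0$ and $\bar p$ vanish. Thus $\|p-p^0\|_1\le K\mu$.

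For the last claim, apply Theorem 2 to $\mu\theta$ with $\mu=\epsilon/K$ and accuracy $\epsilon/2$. $\square$

### 3.3 Necessity of the Oracles

A *complement* of a claim pays a known constant minus the payoff of that claim. Call a market *derived* from a given one if it arises by deleting orders, complementing claims, choosing new $\pi$ and $q$, and scaling $\theta$ by a rational $\mu>0$. To *clear it with accuracy* $\epsilon$ is to find a rational $z$ that is feasible for some $\theta'>0$ with $\|\theta'-\mu\theta\|_1\le\epsilon\mu\Theta$. Theorems 1 and 2 both provide at least this much.

THEOREM 4. *(a) The payout oracle can be implemented in polynomial time by clearing one derived market with accuracy $1/2$.*

*(b) If $\theta_i\ge2^{-L}$ for all $i$, the LMSR oracle can be implemented in polynomial time by clearing polynomially many derived markets, with $\log(1/\epsilon)$ polynomially bounded.*

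PROOF. Given $y$, delete the orders with $y_j=0$ and complement the claims with $y_j<0$. Set $q_j=|y_j|$, and choose limit prices above all payoffs. Every order must then be filled, so the payout in state $i$ is $a^i\cdot y$ plus a known constant.

Let $g_i=\max_ka^k\cdot y-a^i\cdot y$, and let $v$ be $M$ minus the largest payout. Then $v>0$ and
$$\sum_i\frac{\theta'_i}{v+g_i}=1.\tag{14}$$
In particular, $v\le\Theta'\le2\mu\Theta$. For integral $y$ and $\mu\Theta=1/4$, the largest payout is therefore $\lfloor M\rfloor$. By the remark in Section 2, this proves (a). It also shows that $v$ can be computed from $M$ in later calls.

For (b), put $G(t)=\sum_i\theta_i/(t+g_i)$ and fix a rational $t\in[1,2]$. By (14), if $v\ge t$ then $G(t)\ge1/\mu-\epsilon\Theta$. If $v<t$, then $G(t)\le1/\mu+\epsilon\Theta$. Bisection on $1/\mu\in(0,\Theta]$ thus determines $G(t)$ to within $2\epsilon\Theta$.

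Put $\omega_i=1/(1+g_i)\in(0,1]$, so that
$$\sum_i\theta_i\omega_i^{r+1}=(-1)^rG^{(r)}(1)/r!.$$
An $r$th difference quotient with step $h\le1/r$ approximates $G^{(r)}(1)$ to within $rh(r+1)!\,\Theta$. It magnifies evaluation errors by at most $(2/h)^r$. We can therefore compute polynomially many of these moments to polynomially many bits.

It remains to approximate $e^{-g_i}$ by a polynomial in $\omega_i$, an idea also used in [14]. Let $\chi(\omega)=\exp(1-1/\omega)$ and $\chi(0)=0$, so that $\chi(\omega_i)=e^{-g_i}$. On the disc $|\zeta-\omega|\le\omega/2$ we have $\operatorname{Re}(1/\zeta)\ge2/(3\omega)$. Cauchy's estimate gives
$$|\chi^{(r)}(\omega)|\le e\,r!\,(2/\omega)^re^{-2/(3\omega)}\le e\,3^r(r!)^2 .$$
By Jackson's theorem [8, Chapter 4], for $d>r$ some polynomial of degree $d$ approximates $\chi$ on $[0,1]$ to within $(2/(d-r))^r\max|\chi^{(r)}|$. For $d=13r^2$, this is at most $e\,2^{-r}$.

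Interpolation at the Chebyshev nodes loses only a factor $O(\log d)$. The coefficients of the interpolant are at most $2^{O(d)}$ in absolute value and can be approximated in polynomial time. Combining them with the moments gives $\sum_i\theta_ie^{-g_i}$ to any polynomial number of bits. This sum is at least $2^{-L}$, and its logarithm is $\Phi(y)-\max_ia^i\cdot y$. $\square$

In summary, consider a family of markets that contains its derived markets. If its starting orders can be sampled efficiently, then randomized clearing in time polynomial in $1/\epsilon$ is possible exactly when the largest payout can be found in randomized polynomial time. If its starting orders are at least $2^{-L}$, then clearing in time polynomial in $\log(1/\epsilon)$ is possible exactly when the LMSR cost function can be evaluated in polynomial time.

## 4. SAMPLE APPLICATIONS

*Rankings.* Let the states be the $k!$ rankings of $k$ candidates, with equal starting orders. Let a claim name a set of candidate–position pairs and pay 1 for each pair that occurs. This is the proportional betting language of [1], which includes the subset bets of [6]. The payout oracle is an assignment problem, and the sampler draws a random permutation. Theorem 1 therefore clears the PMM model, with a starting order on each of the $k!$ states, in time polynomial in $k$, $n$, $L$ and $1/\epsilon$.

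For this market, the dependence on $1/\epsilon$ cannot be made polylogarithmic unless #P-hard functions can be computed in randomized polynomial time. To see this, take $\theta_i=1$ and one claim for each pair. The complements of these claims are again subset bets. Given a $k\times k$ matrix of zeros and ones, set $y=0$ on its ones and $y=-k^2-2$ on its zeros. Then $e^{\Phi(y)}$ is within $1/4$ of the permanent, which is #P-hard [20] (cf. [5]). Theorem 4(b) completes the argument.

*Tournaments.* Let the states be the $2^{k-1}$ outcomes of a knockout tournament among $k$ teams, with equal starting orders. Let the claims be nonnegative integer combinations of the events "team $t$ wins game $g$", as in the tournament markets of [7]. A vector $y$ assigns a weight $Y_{g,t}$ to each such event.

Let $V_g(t)$ be the logarithm of the sum of exponentiated weights over the outcomes of the bracket ending in $g$ that $t$ wins. If $t$ comes from the sub-bracket $g'$ and its opponent from $g''$, then
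$$V_g(t)=Y_{g,t}+V_{g'}(t)+\log\sum_{t'}\exp V_{g''}(t'),$$
with $V=0$ at the leaves. Rounding errors only add up along the bracket, so this recursion implements the LMSR oracle. Theorems 2 and 3 therefore apply, with running time polynomial in $k$, $n$, $L$ and $\log(1/\epsilon)$.

*Listed states.* In the setting of [16], the function $\Phi$ is evaluated by direct summation. Theorem 2 then gives exactly consistent rational fills and order prices that raise at least the PMM optimum. It does not require the exact vector $p^*$.

## 5. DISCUSSION

Our algorithms solve the PMM model exactly for nearby starting orders. Some change of this kind is unavoidable if the output is to be rational. Take two states with $\theta=(1,1)$ and one order on the first state with $\pi=q=1$. Then $M=(3+\sqrt5)/2$.

The two algorithms say different things about the original prices. Theorem 2 approximates every one of them. Theorem 1(b) approximates them on average, since (3) gives
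$$\sum_i\frac{\theta_i}{\Theta}\,\frac{(p_i-p_i^*)^2}{p_ip_i^*}\le\epsilon .$$
This bound gives little control over states with very small starting orders, even when their prices are large. It would be interesting to know whether approximate counting yields a guarantee between the two.

We have made no attempt to optimize the polynomials, and we do not claim that the ellipsoid method is faster than path-following when $S$ is small. The sample size in Theorem 1(a) is optimal. We do not know how many samples are needed when, as in Theorem 1(b), the organizer may only add to her starting orders.
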